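# A Logarithmic Mean Gives the Minimax Sampling Cost of the Levin-Robbins-Leu Lower Bound Formula for Many Populations and Large Leads

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine to first order how much sampling is needed to guarantee the Levin-Robbins-Leu lower bound formula, with lead $r$, when selecting the best $b$ of $c$ binomial populations. Charge each observation its variance. If $c\to\infty$ and $r/\log\{c/\min(b,c-b)\}\to\infty$, the least possible worst-case expected charge is asymptotic to $r^2/2$ times the logarithmic mean of $b$ and $c-b$. A new screening procedure attains this value, while the Levin-Robbins-Leu procedures in general do not. We also construct a procedure for which the formula is an identity for every subset and every configuration. As $c,r\to\infty$, its expected charge at every configuration is within $o(cr^2)$ of the least possible for such a procedure.

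## 1. INTRODUCTION

Levin and Leu (2020) study the algebra behind a design formula for selecting the best $b$ of $c$ coins. Coin $i$ has unknown success probability $p_i$ and odds $w_i=p_i/(1-p_i)$. A procedure in the Levin-Robbins-Leu (LRL) family tosses each coin still in play once per round, and stops when the $b$th largest tally leads the next by a preset integer $r$. The adaptive members also eliminate a coin that falls $r$ behind the $b$th largest tally, or recruit a coin that gets $r$ ahead of the $(b+1)$st, or both. They then continue with the remaining coins and vacancies. If $B$ is the set of best coins, the formula reads

$$P(\text{select }B)\ \ge\ \frac{\prod_{i\in B}w_i^r}{\sum_{|S|=b}\prod_{i\in S}w_i^r}.\tag{1.1}$$

Bounds of this type go back to Bechhofer, Kiefer, and Sobel (1968) and Levin and Robbins (1981). Leu and Levin (1999) proved (1.1) for elimination with $b=1$, and Leu and Levin (2008) proved it for the nonadaptive procedure. Levin and Leu (2013) reduced the general adaptive case to a key inequality. Levin and Leu (2020) derive that inequality from a positivity lemma, which they verify by computer for $c\le6$. Analogous bounds for lattice events are studied in Levin and Leu (2016).

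This work asks whether a given procedure satisfies (1.1). The point of eliminating and recruiting, however, is to save observations, so one would like to know how few observations suffice for (1.1) and whether the formula has to be conservative. Charging each toss of coin $i$ its variance $p_i(1-p_i)$, we prove the following.

(i) If $c\to\infty$ and $r/\log\{c/\min(b,c-b)\}\to\infty$, the minimax expected charge among all procedures satisfying (1.1) is asymptotic to

$$\frac{r^2}{2}\cdot\frac{(c-b)-b}{\log(c-b)-\log b},$$

read as $cr^2/4$ when $c=2b$. The procedure that attains it also satisfies all the lattice event bounds (Theorem 3.1).

(ii) There is a procedure that makes (1.1) an equality for every subset and every configuration. As $c,r\to\infty$, it is optimal among such procedures at all configurations simultaneously, up to $o(cr^2)$. If $b/c$ stays away from 0 and 1, equality therefore adds nothing to the minimax charge to first order (Theorem 3.2).

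(iii) For $c=2b$ and large $r\le c$, the LRL procedures exceed the minimax charge by a factor of at least 1.8 (Proposition 4.1).

We know of no earlier determination of these leading constants. Frazier (2014) gave an elimination procedure for the best normal mean with a tight indifference-zone bound. A procedure as in (ii) is a Bernoulli factory in the sense of Keane and O'Brien (1994), and such factories are known to exist for rational target laws (Morina et al., 2022). The closest quantitative result we know is that of Dughmi et al. (2017), who draw one index with probability proportional to $e^{\lambda p_i}$ using $O(\lambda^4c^2\log(\lambda c))$ tosses. See also Fotakis et al. (2022) and Niazadeh et al. (2020).

Our constructions borrow several ideas. The right side of (1.1) is the rejective sampling law of Hájek (1964). Our scores have the law used in Rosén's (1997) Pareto sampling, which Bondesson et al. (2006) convert to rejective sampling when the weights are known. The search in Lemma 2.2 is of the kind introduced by Kahan (1991). The extra match in Lemma 2.3 resembles the extra draw of Sampford (1967), and the use of discordant pairs as fair bits is due to von Neumann (1951).

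## 2. DEFINITIONS AND NOTATION

Fix integers $1\le b<c$ and $r\ge1$. Let $C=\{1,\ldots,c\}$, $p\in(0,1)^c$, $\sigma_i^2=p_i(1-p_i)$, and $z_i=w_i^r$. Write $z_S=\prod_{i\in S}z_i$, and let $e_m(A)$ be the sum of $z_S$ over the $m$-subsets $S$ of $A$. For $|S|=b$ put

$$\Pi(S)=z_S/e_b(C),\qquad \Pi_i=\sum_{S\ni i}\Pi(S).$$

Throughout, $\Gamma$ denotes an absolute constant and $\Gamma_\varepsilon$ a constant depending only on $\varepsilon$. Their values may change from line to line.

A *procedure* tosses one coin at a time, using past outcomes and auxiliary randomization. It stops with probability one at every $p$ and selects a $b$-subset $\hat S$. It may depend on $b,c,r$ but not on $p$. A *lattice event* is a family $\mathcal E$ of $b$-subsets that is closed under replacing a member by a better coin, with ties ordered in any fixed way. We call a procedure

- *valid* if (1.1) holds whenever the best subset $B$ is unique;
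- *lattice-valid* if $P(\hat S\in\mathcal E)\ge\Pi(\mathcal E)$ for every $p$ and every lattice event $\mathcal E$;
- *exact* if $P(\hat S=S)=\Pi(S)$ for every $p$ and every $S$.

Each property implies the ones before it. If coin $i$ is tossed $N_i$ times, the *cost* of a procedure, or of any part of it, is the normalized expected charge

$$\operatorname{cost}(p)=r^{-2}\sum_i\sigma_i^2\,E_pN_i .$$

Exchanging heads with tails and $\hat S$ with its complement exchanges $b$ with $c-b$ and preserves all these notions.

The logarithmic mean

$$\Lambda(x,y)=\frac{x-y}{\log x-\log y}=\int_0^1x^sy^{1-s}\,ds$$

is continuous, nondecreasing, concave, and homogeneous of degree one on $[0,\infty)^2$, and $\Lambda(x,y)\ge\sqrt{xy}$. With $\varphi(x)=e^x/(1+e^x)$, define

$$\kappa(\ell)=\tfrac12\Lambda\{\varphi(\ell),1-\varphi(\ell)\}=\frac{\tanh(\ell/2)}{2\ell},\qquad \kappa(0)=\tfrac14 .$$

For a real *level* $t$, let $q_i(t)=\varphi(\log z_i-t)$ and

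$$m(t)=\sum_iq_i(t),\qquad v(t)=\sum_iq_i(t)\{1-q_i(t)\},\qquad K(t)=\sum_i\kappa(\log z_i-t).$$

Then $m'=-v$ and $|v'|\le v$. By concavity and homogeneity,

$$K(t)\le\tfrac12\Lambda\{m(t),c-m(t)\}\le c/4.\tag{2.1}$$

A *match* for coin $i$ at level $t$ is an experiment on that coin which is won with probability exactly $q_i(t)$, whatever the value of $p_i$. If all coins play independent matches at level $t$, the set $A_t$ of winners satisfies

$$P(A_t=S)=z_S\,e^{-|S|t}\prod_{i\in C}\{1-q_i(t)\}.\tag{2.2}$$

In the *simple match*, the coin plays gambler's ruin against an artificial coin with success probability $u=\varphi(t/r)$. Let $X_1,X_2,\ldots$ be the tosses of coin $i$. Generate independent variables $V_1,V_2,\ldots$ with distribution function $\varphi(\cdot/r)$, and put

$$D_n(t)=\sum_{j\le n}(X_j-I[V_j\le t]).$$

The match ends when $|D_n(t)|=r$, and is won if $D_n(t)=r$.

Let $\ell=\log z_i-t$. Negating a losing path multiplies its probability by $e^{\ell}$. Hence the match is won with probability $q_i(t)$, and its duration is independent of its result. By Wald's identity the mean duration is $r\tanh(\ell/2)/(p_i-u)$, or $r^2/(2\sigma_i^2)$ if $\ell=0$. Since $|\varphi''|\le\varphi'$, we have $|p_i-u|\ge\sigma_i^2(1-e^{-|\ell|/r})$. Using $1/(1-e^{-a})\le1+1/a$, we obtain

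$$\text{cost of a simple match}\ \le\ 2\kappa(\ell)+1/r.\tag{2.3}$$

The factor 2 can be removed without disturbing the probability of winning.

**Lemma 2.1.** *For every $\varepsilon>0$, $r$, and $t$, there is a match whose cost is at most $(1+\varepsilon)\kappa(\log z_i-t)+\Gamma_\varepsilon/r$ for all $p_i\in(0,1)$.*

We call this the *efficient match*.

Simple matches have a different advantage. The same $X_j$ and $V_j$ serve for all levels at once, and $D_n(t)$ is nonincreasing in $t$. So there is a random *score* $Y_i$ such that the coin wins at levels below $Y_i$ and loses at levels above it, and $P(Y_i>t)=q_i(t)$. Scores generated from separate tosses and separate $V_j$ are independent.

**Lemma 2.2.** *Let $T$ be the $k$th largest of the independent scores $Y_1,\ldots,Y_c$. One can find $T$, the coin that owns it, and the set of coins with larger scores, at a cost of at most*

$$2EK(T)+\Gamma\sqrt c+c/r\ \le\ \Gamma\Lambda(k,c+1-k)+c/r .$$

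Lemmas 2.1 and 2.2 are proved in the Appendix.

Now let $Y'_1,\ldots,Y'_c$ be a second, independent set of scores, and define

$$S_i=\{j\ne i:Y_j>Y_i\}\ \cup\ \begin{cases}\{i\}&\text{if }Y_i'>Y_i,\\ \emptyset&\text{otherwise.}\end{cases}$$

Given $Y_i=t$, the set $S_i$ has the law of $A_t$. By (2.2), for $|S|=b$,

$$P(S_i=S\mid Y_i=t)=\Pi(S)\,P(|A_t|=b).\tag{2.4}$$

The *pivot procedure* repeats the following trial, with fresh tosses, until a selection is made. Choose $k=b$ or $k=b+1$ with equal probability. Find the $k$th largest score $T$ and its owner $i$. Determine $S_i$ by giving coin $i$ a fresh simple match at level $T$. Select $S_i$ if it has $b$ members.

**Lemma 2.3.** *The pivot procedure is exact. With $T$ as in a single trial, its cost is at most*

$$8EK(T)+\Gamma(\sqrt c+c/r)\ \le\ \Gamma\{\Lambda(b,c-b)+c/r\}.$$

*Proof.* If $|S_i|=b$, then $Y_i$ has rank $b$ or $b+1$. So a trial selects $S$ with probability $\frac12\sum_iP(S_i=S)$, which is proportional to $\Pi(S)$ by (2.4). It remains to show that $\sum_iP(|S_i|=b)\ge\frac12$. The mean number of trials is then at most 4, and the cost bounds follow from Lemma 2.2, (2.3), and Wald's identity.

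Interchanging $Y_i$ and $Y_i'$ shows that $P(|S_i|=b)$ is the probability that exactly $b$ unprimed scores exceed $Y'_i$. Condition on the unordered pairs $\{Y_j,Y_j'\}$ and list their $2c$ entries in decreasing order. The primes are then assigned fairly and independently within pairs. Let $\alpha_n$ be the probability that entry $n$ is unprimed and is preceded by exactly $b$ unprimed entries. Let $\alpha_n'$ be the corresponding probability with entry $n$ primed. We need $\sum_n\alpha'_n\ge\frac12$.

If entry $n$ is the first of its pair, then $\alpha_n'=\alpha_n$. If it is the second, then $\alpha'_n=\frac12P(\xi=b-1)$ and $\alpha_n=\frac12P(\xi=b)$, where $\xi$ counts the unprimed entries among the $n-2$ earlier entries from other pairs. The law of $\xi$ is a shifted symmetric binomial centered at $(n-2)/2$. Hence $\alpha_n'\ge\alpha_n$ for all $n\le2b+1$. Finally, $\sum_{n\le2b+1}\alpha_n$ is the probability that a majority of the first $2b+1$ entries are unprimed, which is $\frac12$. Q.E.D.

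The last lemma shows that selecting in two stages can only help. For $\mathcal E=\{B\}$ it is the key inequality $F(a)\ge0$ of Levin and Leu (2013, 2020) at the configuration $a=(r,\ldots,r,0,\ldots,0)$ with $m$ positive entries. No other configuration will be needed.

**Lemma 2.4.** *Let $b\le m\le c$. Draw an $m$-subset $A$ with probability $z_A/e_m(C)$, and then a $b$-subset $S\subseteq A$ with probability $z_S/e_b(A)$. The law $Q$ of $S$ satisfies $Q(\mathcal E)\ge\Pi(\mathcal E)$ for every lattice event $\mathcal E$.*

*Proof.* The ratio $Q(S)/\Pi(S)$ is proportional to $\sum_{A\supseteq S,\,|A|=m}z_A/e_b(A)$. Replace $j\in S$ by $i\notin S$, where $z_i\ge z_j$. Sets $A$ containing both coins contribute equally before and after. The remaining sets pair off as $A_0\cup\{j\}$ and $A_0\cup\{i\}$, and contribute

$$\frac{z_{A_0}\,z}{e_b(A_0)+z\,e_{b-1}(A_0)}$$

at $z=z_j$ and $z=z_i$, respectively. This is nondecreasing in $z$, so $Q/\Pi$ does not decrease when $S$ improves.

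Label the coins from best to worst and write subsets as increasing $b$-tuples. These form a distributive lattice under coordinatewise minimum and maximum, and $\Pi(S\vee S')\Pi(S\wedge S')=\Pi(S)\Pi(S')$. Under such a law, two functions that are monotone in the same direction have nonnegative covariance (Fortuin, Kasteleyn, and Ginibre, 1971). Apply this to $Q/\Pi$ and the indicator of $\mathcal E$. Q.E.D.

## 3. MAIN RESULTS

Put $b_*=\min(b,c-b)$ and $\Lambda_0=\Lambda(b,c-b)$.

**Theorem 3.1.** *(a) For all $b,c,r$, every valid procedure satisfies*

$$\operatorname{cost}(p)\ge\frac{\Lambda_0}{2}\Big(\frac{b_*}{c-b_*}\Big)^{2/r}\quad\text{whenever }p_1=\cdots=p_c .$$

*(b) Along any sequence of triples $(b,c,r)$ with*

$$c\to\infty\quad\text{and}\quad r/\log(c/b_*)\to\infty,\tag{3.1}$$

*there are lattice-valid procedures with $\sup_{p\in(0,1)^c}\operatorname{cost}(p)\le\{1+o(1)\}\Lambda_0/2$.*

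*Thus, under (3.1), the minimax cost is asymptotic to $\Lambda_0/2$, both among valid and among lattice-valid procedures. For $0<\eta\le\frac12$, the minimax expected total number of tosses over $p\in[\eta,1-\eta]^c$, in either class, is asymptotic to $r^2\Lambda_0/\{2\eta(1-\eta)\}$.*

*Proof.* We may assume $b\le c/2$.

(a) Let $\operatorname{kl}$ denote Bernoulli relative entropy. We use the standard change of measure inequality (Kaufmann, Cappé, and Garivier, 2016, Lemma 1): if $p$ and $p'$ differ only in coordinate $i$, then

$$E_pN_i\cdot\operatorname{kl}(p_i,p_i')\ \ge\ \operatorname{kl}\{P_p(i\in\hat S),P_{p'}(i\in\hat S)\}.$$

Suppose $p'$ adds $a=y/r$ to $\log w_i$. Then

$$\operatorname{kl}(p_i,p_i')=\int_0^a(a-s)\varphi'(\log w_i+s)\,ds\le\tfrac12\sigma_i^2a^2e^{|a|}.$$

Suppose also that this change moves the log odds of $\{i\in\hat S\}$ from $\ell$ to $\ell+y$ or beyond. Take $y=-2\ell$, or let $y\downarrow0$ if $\ell=0$. Since $\operatorname{kl}\{\varphi(\ell),\varphi(-\ell)\}=\ell\tanh(\ell/2)$, we get

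$$r^{-2}\sigma_i^2E_pN_i\ \ge\ \kappa(\ell)\,e^{-2|\ell|/r}.\tag{3.2}$$

Each function $p\mapsto P_p(\hat S=S)$ is a countable sum of nonnegative polynomials, so it is lower semicontinuous. These functions add to one, so they are continuous. A valid procedure therefore has $P_p(\hat S=S)\ge\Pi(S)$ for every best subset $S$, even when there are ties.

When all coins are tied, every subset is best. Hence $\hat S$ is uniform, and $\{i\in\hat S\}$ has log odds $\ell=\log\{b/(c-b)\}\le0$. If $\log w_i$ alone is raised by $y/r$, every subset containing $i$ is best. Summing over these subsets gives $P_{p'}(i\in\hat S)\ge\varphi(\ell+y)$. So (3.2) holds for each $i$. Since $c\kappa(\ell)=\Lambda_0/2$, part (a) follows.

(b) Fix $0<\varepsilon<1/16$ and put

$$n=\lceil\varepsilon c\rceil,\qquad k=\lceil(1+\varepsilon)bn/c+\varepsilon^{-3}\rceil,\qquad m_0=ck/n .$$

For large $c$ we have $k<n$, and

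$$(1+\varepsilon)b\le m_0\le(1+\varepsilon)b+2\varepsilon^{-4}.\tag{3.3}$$

The procedure has three steps, each using fresh tosses.

1. *Pilot.* Draw $n-1$ coins uniformly with replacement, treating repeated draws as separate coins. Find their $k$th largest score $\tau$ by Lemma 2.2.
2. *Screen.* Give each of the $c$ coins one efficient match at level $\tau$, and let $A$ be the set of winners. If $|A|<b$, return to step 1.
3. *Trim.* Eliminate the losers. If $|A|=b$, select $A$. Otherwise apply the pivot procedure to $A$.

By (2.2), given $\tau$ and $|A|=m$, the set $A$ has law $z_A/e_m(C)$. Lemmas 2.3 and 2.4 therefore show that the procedure is lattice-valid.

The pilot scores are independent with common survival function $m(t)/c$. So $m(\tau)/c$ has the beta$(k,n-k)$ law at every configuration. It follows that

$$E|A|=Em(\tau)=m_0,\qquad \operatorname{Var}|A|\le m_0+m_0^2/k\le2m_0^2/k .$$

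Since $m_0-b\ge\varepsilon m_0/2$, Chebyshev's inequality gives $P(|A|<b)\le8\varepsilon$. Hence $E(|A|-b)^+\le m_0-b+8\varepsilon b$.

Now apply Lemmas 2.1–2.3, (2.1), and Jensen's inequality. Apart from terms bounded by $\Gamma_\varepsilon c/r$, the three steps of one attempt cost at most

$$\Gamma\varepsilon\,\Lambda(m_0,c-m_0),\qquad \tfrac12(1+\varepsilon)\Lambda(m_0,c-m_0),\qquad \Gamma\Lambda(b,\,m_0-b+8\varepsilon b),$$

respectively. None of these bounds involves $p$. The omitted terms are $o(\Lambda_0)$ by (3.1), because

$$\Lambda_0\ge\Lambda(b/2,c/2)\ge c/\{4\log(c/b)\}.$$

If $b\ge2\varepsilon^{-5}$, then $m_0\le(1+2\varepsilon)b$ by (3.3). In that case $\Lambda(m_0,c-m_0)\le(1+2\varepsilon)\Lambda_0$, and the third bound is at most $\Gamma b\Lambda(1,10\varepsilon)\le\Gamma\Lambda_0\Lambda(1,10\varepsilon)$. If $b<2\varepsilon^{-5}$, then $b$ and $m_0$ are bounded. In that case $\Lambda(m_0,c-m_0)$ and $\Lambda_0$ are both asymptotic to $c/\log c$, and the third bound is $O(1)$.

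The mean number of attempts is at most $1/(1-8\varepsilon)$. Therefore

$$\limsup\ \frac{\sup_p\operatorname{cost}(p)}{\Lambda_0/2}\ \le\ \frac{1+\Gamma\varepsilon+\Gamma\Lambda(1,10\varepsilon)}{1-8\varepsilon}.$$

The right side tends to 1 as $\varepsilon\to0$. Letting $\varepsilon$ decrease slowly along the sequence proves (b).

For the final assertion, note that $\sigma_i^2\ge\eta(1-\eta)$ on $[\eta,1-\eta]^c$, and apply (a) at $p_1=\cdots=p_c=\eta$. Q.E.D.

For exact procedures we can identify the least cost at each configuration, and not only in the worst case. Define

$$K^*(p)=\tfrac12\sum_{i\in C}\Lambda(\Pi_i,1-\Pi_i).$$

Since $\sum_i\Pi_i=b$, concavity gives $K^*(p)\le\Lambda_0/2$, with equality when all coins are tied.

**Theorem 3.2.** *(a) For all $b,c,r$, every exact procedure has $\operatorname{cost}(p)\ge K^*(p)-c/r$ at every $p$.*

*(b) There are exact procedures with $\operatorname{cost}(p)\le K^*(p)+o(c)$ as $c,r\to\infty$, uniformly in $b$ and in $p\in(0,1)^c$.*

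*In particular, if $c,r\to\infty$ and $b/c$ stays away from 0 and 1, these procedures are asymptotically minimax among all valid procedures.*

*Proof.* (a) We have

$$\frac{\Pi_i}{1-\Pi_i}=\frac{z_i\,e_{b-1}(C\setminus\{i\})}{e_b(C\setminus\{i\})}.\tag{3.4}$$

So adding $y/r$ to $\log w_i$ adds exactly $y$ to the log odds $\ell$ of $\Pi_i$, and (3.2) applies. Because $2|\ell|\kappa(\ell)\le1$, its right side is at least $\kappa(\ell)-1/r$. Now sum over $i$.

(b) The pivot procedure may discard several passes through the coins. We shall use a bounded number of coins to smooth the acceptance step, so that one pass nearly always suffices whenever a pass is expensive.

*A preliminary estimate.* By (3.4) and the log-concavity of $e_j$ in $j$ (Newton's inequalities), each inclusion probability is nondecreasing in the subset size. Conditioning on $|A_t|$ in (2.2) therefore gives

$$\sum_i|q_i(t)-\Pi_i|\ \le\ E\big||A_t|-b\big|\ \le\ |m(t)-b|+\sqrt c .$$

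The function $\Lambda(q,1-q)$ is uniformly continuous on $[0,1]$. Hence, for a random level $t$,

$$\{m(t)-b\}/c\to0\text{ in probability}\quad\Longrightarrow\quad E|K(t)-K^*(p)|=o(c).\tag{3.5}$$

Here and below, limits are uniform in $b$ and $p$. By Chebyshev's inequality for $|A_t|$, the hypothesis of (3.5) holds for the $b$th and $(b+1)$st largest scores. Lemma 2.3 then shows that

$$\text{the pivot procedure costs at most }8K^*(p)+o(c).\tag{3.6}$$

*Parameters.* Fix $0<\varepsilon<\frac12$. Since $\frac12\Lambda(q,1-q)\le\varepsilon/4+\Gamma_\varepsilon q(1-q)$, there is a $\gamma=\gamma(\varepsilon)>0$ such that $K(t)\ge\varepsilon c/2$ implies $v(t)\ge\gamma c$. Put $h=\lceil1/(\gamma\varepsilon^2)\rceil$ and $\delta=\varepsilon/h$, and assume $c>h$.

*Scores from efficient matches.* Given a level $\tau$, let $J=[\tau-\delta,\tau+\delta]$. Let coin $i$ play efficient matches at level $\tau$ at the points of a unit Poisson process. The times $W$ of its first win and $W'$ of its first loss are independent exponentials with rates $q_i(\tau)$ and $1-q_i(\tau)$. So $Y_i=\tau+\log(W'/W)$ satisfies $P(Y_i>t)=q_i(t)$, and it may serve as a score.

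Playing only until time $e^\delta\min(W,W')$ reveals $Y_i$ if it lies in $J$, and otherwise reveals on which side of $J$ it lies. We call this *reading* the score. It takes $e^\delta$ matches on average. Also $P(Y_i\in J)\le\delta/2$, because $\varphi'\le\frac14$.

*The procedure.*

1. Draw $n=\lceil\sqrt c\rceil$ coins uniformly with replacement. Use Lemma 2.2 to find their $\lceil bn/c\rceil$th largest score $\tau$.
2. Choose a uniformly random $h$-subset $R\subset C$, and read two scores $Y_j,Y_j'$ for each $j\in R$. Call the result *good* if none of these scores lies in $J$ and at least $\varepsilon^{-2}$ of the pairs have one score on each side of $J$. Put $\beta=1+\varepsilon$ if it is good and $\beta=2$ otherwise. With probability $\beta/2$ go on; otherwise repeat this step afresh.
3. Read a score $Y_i$ for each $i\notin R$, and a second score $Y_i'$ if $Y_i\in J$. For $|S|=b$ let
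$$\nu(S)=\#\{i\notin R:\ Y_i\in J,\ S_i=S\}.$$
Let $\mu(S)$ be the average of $\nu(S)$ over the $2^h$ ways of interchanging $Y_j$ with $Y_j'$ for $j\in R$. The readings determine $\mu$. Select $S$ with probability $\mu(S)/\beta$.
4. If nothing was selected, run the pivot procedure.

We must check that the total mass $|\mu|=\sum_S\mu(S)$ never exceeds $\beta$. Only the scores of ranks $b$ and $b+1$ can contribute to $\nu$, so $|\mu|\le2$ always.

Suppose the result of step 2 is good. Under random interchanges, the number of unprimed scores of $R$ above $J$ has a shifted symmetric binomial law $f$, based on at least $\varepsilon^{-2}$ trials. Thus $\max f\le\varepsilon$. Among the coins outside $R$, consider the one with the $j$th largest score. If that score is in $J$, the coin contributes $f(b-j)$ or $f(b-j+1)$ to $|\mu|$, according to its second score. Otherwise it contributes nothing. Since $f$ is unimodal,

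$$|\mu|\le\sum_y\max\{f(y),f(y+1)\}=1+\max f\le\beta .$$

If, in addition, the scores of ranks $b-h+1,\ldots,b$ outside $R$ all lie in $J$, then

$$|\mu|\ge\sum_y\min\{f(y),f(y+1)\}=1-\max f\ge1-\varepsilon .\tag{3.7}$$

*Exactness.* Condition on $\tau$. Interchanges preserve the joint law of the scores. So one execution of step 2 leads directly to the selection of $S$ in step 3 with probability

$$E\Big\{\frac\beta2\cdot\frac{\mu(S)}\beta\Big\}=\tfrac12E\nu(S).$$

By (2.4) this is proportional to $\Pi(S)$. Repetitions use fresh data and step 4 is exact, so the whole procedure is exact.

*Cost.* Step 1 costs $O(\sqrt c)$ and step 2 costs at most $\Gamma_\varepsilon$. The beta law of $m(\tau)/c$ shows that (3.5) applies to $\tau$. Step 3 is executed once, and costs at most

$$e^\delta(1+\delta/2)\{(1+\varepsilon)EK(\tau)+\Gamma_\varepsilon c/r\}\le K^*(p)+\Gamma\varepsilon c+o(c).$$

If $K^*(p)\le\varepsilon c$, then step 4 costs at most $8\varepsilon c+o(c)$ by (3.6).

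Suppose instead that $K^*(p)>\varepsilon c$. By (3.5), with probability $1-o(1)$ we have $v(\tau)\ge\gamma c$ and $m(\tau)=b+o(c)$. Condition on such a $\tau$. In one execution of step 2, some score lies in $J$ with probability at most $h\delta=\varepsilon$. The number of pairs with one score on each side of $\tau$ has mean $2hv(\tau)/c\ge2\varepsilon^{-2}$, and its variance is at most its mean. It is therefore below $\varepsilon^{-2}$ with probability at most $2\varepsilon^2\le\varepsilon$. Since $\beta/2\ge\frac12$, the result passed to step 3 is good with probability at least $1-4\varepsilon$.

Because $m'=-v$ and $|v'|\le v$, both $m(\tau-\delta)-m(\tau)$ and $m(\tau)-m(\tau+\delta)$ are at least $\gamma c(1-e^{-\delta})$. By Chebyshev's inequality, with probability $1-o(1)$ at least $b$ scores outside $R$ exceed $\tau-\delta$ and at most $b-h$ exceed $\tau+\delta$. When this happens and the result of step 2 is good, (3.7) holds. Step 3 then makes a selection with probability at least $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

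Thus step 4 is reached with probability at most $6\varepsilon+o(1)$. By (3.6) it adds at most $12\varepsilon c+o(c)$ to the cost.

In both cases $\operatorname{cost}(p)\le K^*(p)+\Gamma\varepsilon c+o(c)$, and letting $\varepsilon$ decrease slowly proves (b). The final assertion follows from $K^*(p)\le\Lambda_0/2$ and Theorem 3.1(a), since $\Lambda_0$ is then of order $c$. Q.E.D.

## 4. FURTHER REMARKS ON THE LRL PROCEDURES

When $c=2b$, the minimax cost is asymptotic to $c/4$. The LRL procedures do not attain it.

**Proposition 4.1.** *Let $c=2b$ and $r\le c$, with $r$ sufficiently large. At $p_1=\cdots=p_c=\frac12$, every member of the LRL family has cost at least $0.46c$.*

*Proof.* Imagine that all coins are tossed forever. Let $Z_i(n)$ be the tally of coin $i$ after $n$ rounds, minus $n/2$, divided by $r$. If $b'$ vacancies remain, call the $b'$th and $(b'+1)$st largest values of $Z_i(n)$ among the coins in play the *cutoffs*. We claim that, with probability $1-o(1)$, both cutoffs stay in $[-0.1,0.1]$ for all $n\le3.2r^2$.

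Suppose they first leave this interval at round $n$, and do so upward. Every coin recruited earlier has reached $0.9$. So at least $c/2$ coins satisfy $Z_i(n)>0.1$ or $\max_{j\le n}Z_i(j)\ge0.9$. By reflection, a given coin does so with probability at most

$$P\{Z_i(n)>0.1\}+P\{Z_i(n)\ge1.7\}.$$

Since $\operatorname{Var}Z_i(n)\le0.8$, this is at most

$$\bar\Phi(0.1/\sqrt{0.8})+\bar\Phi(1.7/\sqrt{0.8})+o(1)<0.49,$$

uniformly in $n$, where $\bar\Phi$ is the standard normal tail. The downward case is symmetric. By Hoeffding's inequality, the claim fails with probability at most $6.4r^2e^{-c/5000}$, which tends to zero.

While the cutoffs stay in the interval, the procedure does not stop, and a coin remains in play until $|Z_i|\ge0.9$. Each toss costs $1/(4r^2)$, and on this time scale $Z_i$ converges to a standard Brownian motion $W$. Let $\zeta$ be the exit time of $W$ from $(-0.9,0.9)$, and put $\lambda=\pi^2/6.48$. The martingale $e^{\lambda s}\cos(\pi W_s/1.8)$ gives $P(\zeta>s)\ge e^{-\lambda s}$. So the cost per coin is at least

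$$\int_0^{0.8}e^{-\lambda s}\,ds-o(1)=0.462\ldots-o(1).$$

Q.E.D.

**Remark 4.1.** Condition (3.1) arises naturally in design. Suppose the $b$ best coins have odds $\theta>1$ times those of the rest. For the right side of (1.1) to be at least $\frac12$, one needs $r\log\theta\ge\log\{b(c-b)\}$. As $c\to\infty$, this forces (3.1) if $\theta\to1$. It also forces (3.1) if $\theta$ is bounded and $b/c$ stays away from 0 and 1.

**Remark 4.2.** The probability guarantees above hold without approximation, but the optimality statements are asymptotic, and we make no claim of savings in small trials. The error in Theorem 3.2 is negligible relative to $K^*(p)$ only when $K^*(p)$ is of order $c$. We have not determined whether an exact procedure can be minimax when $b=o(c)$. Our arguments neither use nor prove Lemma 2.1 of Levin and Leu (2020).

## APPENDIX: Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Drop the subscript $i$. Put $\ell=\log z-t$, $\Delta=\ell/r$, and $u=\varphi(t/r)$, so that $e^\Delta$ is the odds ratio of the real coin to the artificial one. By exchanging heads with tails and wins with losses, we may assume $u\le\frac12$.

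Fix a positive integer $s$, put $n=\lceil s/u\rceil\ge2s$, and let $f$ be the binomial$(n,u)$ probability function. A counter $D$ starts at 0 and moves in two ways.

- *Unit move.* Toss the real and artificial coins until they disagree. Add $1$ if the real coin shows the head, and $-1$ otherwise.
- *Block move.* Toss the real coin $n$ times, giving up as soon as there are more than $2s$ heads. If the block ends with $s+j$ heads, where $|j|\le s$, add $2j$ with probability $\min\{1,f(s-j)/f(s+j)\}$. In all other cases add 0.

For $0<|j|\le s$, a block move adds $2j$ with probability

$$\min\{f(s+j),f(s-j)\}\;e^{\Delta(s+j)}(1-u+ue^\Delta)^{-n}.\tag{A.1}$$

So a move $d$ of either kind satisfies $P(d=y)=e^{\Delta y}P(d=-y)$.

A *cycle* consists of a block move followed by a unit move if $|D|<r-2s$, and of a unit move alone otherwise. The counter cannot jump over $\pm r$, and it reaches one of these points after a number of cycles with finite mean. Declare a win at $r$ and a loss at $-r$. Negating every move shows that the odds of winning are $e^{\Delta r}=e^\ell$, so this is a match.

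Given $|d|$, the mean of $d$ is $|d|\tanh(|d|\Delta/2)$. Put $g(d)=(2d/\Delta)\tanh(d\Delta/2)\ge0$, read as $d^2$ if $\Delta=0$. Optional stopping, applied to $D$ or to $D^2$ if $\Delta=0$, gives

$$E\sum_{\text{moves}}g(d)=4r^2\kappa(\ell).\tag{A.2}$$

The expected charge of a unit move is $\sigma^2/\{p(1-u)+u(1-p)\}\le1$. That of a block move is at most $\min(n\sigma^2,2s+1)$.

We now choose $s$. We have $|nu-s|<1$ and $s/2\le nu(1-u)\le s+1$. When $\Delta=0$, the local limit theorem and (A.1) show that a block move has

$$Ed^2\ge\{4-o(1)\}\,nu(1-u)\quad\text{as }s\to\infty,$$

uniformly in $u\le\frac12$. For fixed $s$, let $\Delta\to0$. Then the factor following the minimum in (A.1), the ratio $g(d)/d^2$ for $0<|d|\le2s$, and the ratio $\sigma^2/\{u(1-u)\}$ all tend to 1 uniformly in $u$. So we may choose $s$, and then $0<\Delta_0\le\log2$, depending only on $\varepsilon$, such that a block move satisfies

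$$Eg(d)\ge4(n\sigma^2+1)/(1+\varepsilon)\quad\text{whenever }|\Delta|\le\Delta_0 .$$

Suppose $|\Delta|\le\Delta_0$. By (A.2), the cycles containing a block move cost at most $(1+\varepsilon)\kappa(\ell)$ in total. From any state with $|D|\ge r-2s$, the match ends within $2s$ unit moves with probability at least $3^{-2s}$. So the other cycles number at most $2s\cdot9^s$ on average, and they cost at most $\Gamma_\varepsilon/r^2$.

Suppose $|\Delta|>\Delta_0$. Every cycle contains a unit move, so by (A.2) the mean number of cycles is at most

$$4r^2\kappa(\ell)/g(1)\le r/\tanh(\Delta_0/2).$$

Each cycle has expected charge at most $2s+2$, so the cost is at most $\Gamma_\varepsilon/r$. This proves Lemma 2.1.

**Proof of Lemma 2.2.** After any number of tosses of coin $j$, the levels at which its simple match is unfinished form an interval. Its endpoints satisfy $L_j\le Y_j\le U_j$, and each is infinite or is one of that coin's variables $V_n$. Let $M_j$ be the number of tosses needed to finish the matches at all levels, after which $L_j=U_j$.

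We first bound $M_j$. At the level $\log z_j$, the walk $D_n$ is symmetric, and its mean time to move a distance $2r$ is $2r^2/\sigma_j^2$. So in any $\lceil4r^2/\sigma_j^2\rceil$ consecutive tosses it has a rise of $2r$ with probability at least $\frac14$, and likewise a fall. Increments of $D_n(t)$ are nonincreasing in $t$. Hence such a rise finishes every match at levels $t\le\log z_j$, and such a fall finishes every match at levels $t\ge\log z_j$. Therefore

$$P\big(M_j>a\lceil4r^2/\sigma_j^2\rceil\big)\le2(3/4)^a,\qquad a=1,2,\ldots$$

The variables $\sigma_j^2M_j/r^2$ thus have uniformly bounded second moments, and

$$E\max_j\sigma_j^2M_j/r^2\le\Gamma\sqrt c .\tag{A.3}$$

Let $L_{[k]}$ and $U_{[k]}$ be the $k$th largest lower and upper endpoints, so that $L_{[k]}\le T\le U_{[k]}$. At least $k$ coins have $U_j\ge U_{[k]}$, and at least $c+1-k$ have $L_j\le L_{[k]}$. Some coin therefore has both properties. Toss such a coin, and repeat as long as $L_{[k]}<U_{[k]}$.

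Coin $j$ is tossed at most $M_j$ times, so the search ends, with $L_{[k]}=U_{[k]}=T$. At that point the $k$ coins with the largest scores have $L_j\ge T$, and the $c+1-k$ with the smallest have $U_j\le T$. This identifies the owner $i$ of $T$ and the coins above it.

A coin is tossed only while $L_j\le T\le U_j$. For $j\ne i$, the level $T$ is almost surely not an endpoint, so coin $j$ is tossed no longer than its simple match at level $T$ lasts. Given $Y_i=t$, the event that $i$ owns $T$ depends only on the results of the other matches at level $t$. These results are independent of the durations. By (2.3), the coins other than the owner therefore cost at most $2EK(T)+c/r$. The owner's cost is bounded by (A.3). This gives the first bound.

For the second, let $0<y<c$ and choose $t$ with $m(t)=y$. Then

$$P\{m(T)>y\}=P(|A_t|\le k-1)\le2^{k-1}E2^{-|A_t|}\le2^{k-1}e^{-y/2}.$$

Integrating the smaller of this bound and 1 gives $Em(T)\le2k$. Counting losers instead gives $E\{c-m(T)\}\le2(c+1-k)$. By (2.1) and Jensen's inequality, $EK(T)\le\Lambda(k,c+1-k)$. Finally,

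$$\sqrt c\le\sqrt{k(c+1-k)}\le\Lambda(k,c+1-k).$$

This proves Lemma 2.2.
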